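\documentclass[preprint]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\hA}{\hat{\mathcal{A}}}
\newcommand{\hB}{\hat{B}}
\newcommand{\hC}{{\hat{C}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\re}{Re}

\begin{document}
\begin{frontmatter}

\title{A short proof of symbol based two-grid convergence\\
for saddle point problems with circulant blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
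Bolten, Donatelli, Ferrari and Furci proved that a Two-Grid method with one damped Jacobi step converges for transformed saddle point matrices with circulant blocks. They assume conditions on the zero of the symbols, on the grid transfer operators, and on the transformation and damping parameters. Their proof quotes a general convergence theorem of Notay.

We give a short, self-contained proof under the same conditions and with the same size-independent bound. It consists of a two-squares identity for the residual, an elementary distance estimate, and two inner products with an eigenvector. If the matrix is singular, the argument gives convergence modulo the kernel. If the zero is at the origin, it also gives their ``level independency'' theorem, that is, Two-Grid convergence at each level of the hierarchy, with a bound that may depend on the level.
\end{abstract}

\begin{keyword}
Multigrid methods \sep saddle point systems \sep circulant matrices \sep generating symbol
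\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Discretizations of the Stokes equations, and of many other constrained problems \cite{BGL}, lead to coefficient matrices
\begin{equation}\label{eq:saddle}
\mathcal{A}=\begin{bmatrix}A&B^H\\ B&-C\end{bmatrix},
\end{equation}
with $A$ and $C$ Hermitian and nonnegative definite. Such a matrix is indefinite and has no energy norm in which to analyze a multigrid method. Notay \cite{Notay16} multiplied it on both sides by block triangular matrices, and bounded the spectral radius of a Two-Grid method (TGM) with Jacobi smoothing for the transformed matrix.

Bolten, Donatelli, Ferrari and Furci \cite{BDFF} studied the case of circulant $A$, $B$, $C$. Their main result \cite[Theorem 2]{BDFF} gives conditions on the symbols under which the TGM converges, and its proof gives a bound independent of the matrix size. For symbols vanishing at the origin, \cite[Theorem 3]{BDFF} extends the convergence to each coarse level. The first proof checks the hypotheses of Notay's theorem, which is quoted, and the extension to matrix-valued symbols in \cite{BDFFblock} proceeds in the same way. The second proof relies on an appendix that follows the zeros of the coarse symbols.

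In this note we prove both theorems, under hypotheses implied by those of \cite{BDFF}, without quoting any convergence result. The simplification comes from three observations.
\begin{itemize}
\item At each frequency the transformation acts as a plane rotation. The resulting identity gives both restrictions on the damping parameter at once (Lemma~\ref{lem:smooth}).
\item Projecting out the coarse space reduces the eigenvalue problem to a single equation, and two inner products with it give the whole of Notay's bound (Theorem~\ref{thm:tgm}). The argument does not invert $A$. It therefore includes the singular case, which \cite{BDFF} leaves to a remark and which always occurs when the zero is at the origin.
\item The recursion over the levels needs only an upper bound on the symbol of $B$, and this follows from convexity (Theorem~\ref{thm:levels}). We avoid the claim in \cite[Lemma 4]{BDFF} that this symbol acquires no new zeros, which can fail (Remark~\ref{rem:example}).
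\end{itemize}

Several ingredients are known. The transformation and the form of the bound are due to Notay \cite{Notay16}. So is the idea of describing two-grid eigenvalues by a generalized eigenvalue problem and estimating them through Hermitian parts \cite{Notay10,Notay15}; see \cite{Notay20} for field of values bounds and \cite{NotaySing} for singular systems. The balance between the two components of an eigenvector belonging to a nonreal eigenvalue is familiar from Benzi and Simoncini \cite{BS}. The Fourier description of the grid transfer is classical \cite{ST,D10}, and Lemma~\ref{lem:approx} is essentially \cite[Lemma 1]{BDFF}, proved again here. We have not compared our argument line by line with the proof in \cite{Notay16}, and we claim only the short derivation, not priority for its individual steps. The norm-based theory of Xu \cite{Xu} for nonsymmetric positive definite systems uses a modified prolongation, so it concerns a different method.

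Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:multigrid} proves the approximation property and describes the method. The TGM theorem is proved in Section~\ref{sec:tgm} and carried to the coarse levels in Section~\ref{sec:levels}. Section~\ref{sec:concl} concludes.

\section{Notation and definitions}\label{sec:notation}

For a Hermitian matrix $X\ge0$ we write $\|u\|_X^2=u^HXu$. The diagonal part of $X$ is $D_X$, and $X^+$ denotes the Moore--Penrose inverse of a matrix. We use $B^H$ where \cite{BDFF} writes $B^T$, so that complex entries are allowed.

All symbols are trigonometric polynomials, and angles are taken modulo $2\pi$. The \emph{grid points} of order $n$ are the multiples of $2\pi/n$. As $\theta$ runs over them, the vectors
\[
\phi_n(\theta)=n^{-1/2}\big(e^{\mathrm{i}k\theta}\big)_{k=0}^{n-1}
\]
form an orthonormal basis of $\C^n$.

\begin{Definition}
The circulant matrix $\mathcal{C}_n(f)$ with symbol $f$ is defined by $\mathcal{C}_n(f)\phi_n(\theta)=f(\theta)\phi_n(\theta)$ at all grid points $\theta$.
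\end{Definition}

Sums, products and adjoints of circulant matrices correspond to sums, products and conjugates of symbols. If $X=\mathcal{C}_n(f_X)$, then $D_X=d_XI$, where $d_X$ is the mean of $f_X$ over the grid. As soon as $n$ exceeds the degree of $f_X$, this mean is the Fourier coefficient $\hat a_0(f_X)$, which is the value used in \cite{BDFF}.

\section{Multigrid methods}\label{sec:multigrid}

\subsection{Grid transfer and approximation property}

Let $n$ be even, and let $K_n$ be the $\frac n2\times n$ matrix that selects the entries of index $0,2,\dots,n-2$. The prolongation with symbol $p$ is $P=\mathcal{C}_n(p)K_n^T$. At a grid point $\theta$ we have $\sqrt2\,K_n^T\phi_{n/2}(2\theta)=\phi_n(\theta)+\phi_n(\theta+\pi)$, and hence
\begin{equation}\label{eq:pairs}
\sqrt2\,P\phi_{n/2}(2\theta)=p(\theta)\phi_n(\theta)+p(\theta+\pi)\phi_n(\theta+\pi).
\end{equation}
For two prolongations with symbols $p_1$ and $p_2$, it follows that
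\begin{equation}\label{eq:galerkin}
P_1^H\mathcal{C}_n(f)P_2=\mathcal{C}_{n/2}\big(\psi(\bar p_1fp_2)\big),
\qquad
\psi(h)(2\theta):=\tfrac12\big(h(\theta)+h(\theta+\pi)\big).
\end{equation}
The map $\psi$ retains the Fourier coefficients of even index, so $\psi(h)$ is again a trigonometric polynomial.

\begin{Definition}\label{def:adm}
The pair $(f,p)$ is \emph{admissible at $\theta_0$} if $f(\theta)>0$ for all $\theta\ne\theta_0$, and
\[
|p(\theta)|^2+|p(\theta+\pi)|^2>0\quad\text{for all }\theta,
\qquad
\limsup_{\theta\to\theta_0}\frac{|p(\theta+\pi)|^2}{f(\theta)}<\infty .
\]
\end{Definition}

Supremum norms of quotients are taken over $\theta\neq\theta_0$. For an admissible pair, $P$ has full rank by \eqref{eq:pairs}. Moreover, $X=\mathcal{C}_n(f)$ is nonnegative definite with at most one zero eigenvalue, so $d_X>0$.

\begin{Lemma}\label{lem:approx}
Let $(f,p)$ be admissible, let $X=\mathcal{C}_n(f)$, and let $Q$ be the orthogonal projector with kernel $\ran P$. Then $\|Qu\|_{D_X}^2\le\kappa_X\|u\|_X^2$ for all $u\in\C^n$, where
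\[
\kappa_X=2d_XM_1M_2,\qquad
M_1=\left\|\frac{|p(\theta+\pi)|^2}{f(\theta)}\right\|_\infty,\qquad
M_2=\left\|\frac1{|p(\theta)|^2+|p(\theta+\pi)|^2}\right\|_\infty .
\]
\end{Lemma}

\begin{proof}
By continuity, $|p(\theta+\pi)|^2\le M_1f(\theta)$ for every $\theta$. Split $\C^n$ into the orthogonal planes spanned by $\phi_n(\theta)$ and $\phi_n(\theta+\pi)$. By \eqref{eq:pairs}, $\ran P$ is the sum of one line from each plane, with direction $(p(\theta),p(\theta+\pi))$. The squared distance of $(u_1,u_2)$ from this line is
\[
\frac{|p(\theta+\pi)u_1-p(\theta)u_2|^2}{|p(\theta)|^2+|p(\theta+\pi)|^2}
\le 2M_1M_2\big(f(\theta)|u_1|^2+f(\theta+\pi)|u_2|^2\big).
\]
Sum over the planes and multiply by $d_X$.
\end{proof}

\subsection{TGM for saddle point problems}

Given $\alpha>0$, the transformation of \cite{Notay16} replaces \eqref{eq:saddle} by
\begin{equation}\label{eq:hatA}
\hA=
\begin{bmatrix}I&0\\ \alpha BD_A^{-1}&-I\end{bmatrix}
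\mathcal{A}
\begin{bmatrix}I&-\alpha D_A^{-1}B^H\\ 0&I\end{bmatrix}
=\begin{bmatrix}A&\hB^H\\ -\hB&\hC\end{bmatrix},
\end{equation}
where
\[
\hB=B(I-\alpha D_A^{-1}A),\qquad
\hC=C+B(2\alpha D_A^{-1}-\alpha^2D_A^{-1}AD_A^{-1})B^H .
\]
With $\cH=\diag(A,\hC)$ and $\cJ=\diag(I,-I)$, we read off from \eqref{eq:hatA} that
\begin{equation}\label{eq:sym}
\hA+\hA^H=2\cH,\qquad \cJ\hA\ \text{ is Hermitian}.
\end{equation}

Let $P_A$ and $P_\hC$ be prolongations, and put
\[
\cP=\diag(P_A,P_\hC),\qquad \cD=\diag(D_A,D_\hC),\qquad \mathcal{A}_c=\cP^H\hA\cP .
\]
A coarse grid correction followed by one Jacobi step with damping parameter $\omega$ has the iteration matrix
\[
E={\rm TGM}(\hA,\cP,\omega)=(I-\omega\cD^{-1}\hA)(I-\cP\mathcal{A}_c^+\cP^H\hA).
\]
This matrix fixes $\cN=\ker\hA$ pointwise, and errors in $\cN$ do not affect the residual. As usual for singular systems, $\rho(E)$ therefore denotes the spectral radius of the map induced by $E$ on the quotient by $\cN$. If $\cH$ is positive definite and $\cP$ has full rank, then $\cN=\{0\}$ and $\mathcal{A}_c$ is invertible, so $\rho(E)$ is the ordinary spectral radius of the ordinary TGM.

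\section{TGM convergence for saddle point matrices with circulant blocks}\label{sec:tgm}

Let $A,B,C$ be circulant matrices of even order $n$ with symbols $f_A,f_B,f_C$, and let $P_A,P_\hC$ have symbols $p_A,p_\hC$. Define
\[
t=\alpha/d_A,\qquad s=1-tf_A,\qquad g=t(2-tf_A).
\]
Then $\hB$ and $\hC$ are circulant, and
\begin{equation}\label{eq:symbols}
f_{\hB}=sf_B,\qquad f_\hC=f_C+g|f_B|^2,\qquad gf_A+s^2=1 .
\end{equation}
We make the following assumptions, for some angle $\theta_0$.
\begin{enumerate}
\item[(H1)] The pair $(f_A,p_A)$ is admissible at $\theta_0$, the quotient $|f_B|^2/f_A$ is bounded, and $f_C\ge0$.
\item[(H2)] $0<\alpha<2d_A/\|f_A\|_\infty$.
\item[(H3)] The pair $(f_\hC,p_\hC)$ is admissible at $\theta_0$.
\end{enumerate}
They make the constants
\[
\gamma_A=\Big(2\alpha-\frac{\alpha^2}{d_A}\|f_A\|_\infty\Big)^{-1},\qquad
\sigma=\Big\|f_C+\frac{|f_B|^2}{f_A}\Big\|_\infty,\qquad
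\gamma_\hC=\frac{\sigma}{d_\hC}
\]
positive and finite, and they give $g\ge(d_A\gamma_A)^{-1}>0$ and $|s|\le1$.

The hypotheses of \cite[Theorem 2]{BDFF} imply (H1)--(H3). The only point not assumed there explicitly is that $f_\hC(\theta)>0$ for $\theta\ne\theta_0$. It follows from \eqref{eq:symbols}, because $f_B$ is required there to have no zero other than $\theta_0$.

The next lemma plays the role of a smoothing property.

\begin{Lemma}\label{lem:smooth}
Assume {\rm(H1)--(H3)}. If $y=(u,v)$ and $\hA y=(r_1,r_2)$, then
\[
\frac{\|r_1\|_{D_A^{-1}}^2}{\gamma_A}+\frac{\|r_2\|_{D_\hC^{-1}}^2}{\gamma_\hC}
\le\|u\|_A^2+\|v\|_\hC^2=\|y\|_\cH^2 .
\]
\end{Lemma}

\begin{proof}
Fix a grid point. Write $a,b,c,s,g$ for the values of $f_A,f_B,f_C,s,g$ there, and $u,v,r_1,r_2$ for the Fourier coordinates of the four vectors. By \eqref{eq:hatA} and \eqref{eq:symbols},
\[
r_1=au+s\bar bv,\qquad r_2=bz+cv,\qquad\text{where } z=g\bar bv-su .
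\]
Since $ga+s^2=1$, the map $(\sqrt a\,u,\sqrt g\,\bar bv)\mapsto(\sqrt g\,r_1,\sqrt a\,z)$ is a rotation, with cosine $\sqrt{ga}$ and sine $s$. Hence
\begin{equation}\label{eq:rotation}
g|r_1|^2+a|z|^2=a|u|^2+g|b|^2|v|^2 .
\end{equation}
Next, $|r_2|^2\le\sigma(a|z|^2+c|v|^2)$. For $a>0$ this is the Cauchy--Schwarz inequality. For $a=0$ it holds because $b=0$ and $c\le\sigma$, by continuity. Adding $c|v|^2$ to both sides of \eqref{eq:rotation}, we obtain
\[
\frac{|r_1|^2}{d_A\gamma_A}+\frac{|r_2|^2}{d_\hC\gamma_\hC}\le a|u|^2+(c+g|b|^2)|v|^2 .
\]
Now sum over the grid.
\end{proof}

Let $\kappa_A$ and $\kappa_\hC$ be the constants of Lemma~\ref{lem:approx}, and set
\[
\kappa=\max(\kappa_A,\kappa_\hC),\quad
\gamma=\max(\gamma_A,\gamma_\hC),\quad
\tilde\kappa=\frac{2}{\kappa_A^{-1}+\kappa_\hC^{-1}},\quad
\tilde\gamma=\frac{2}{\gamma_A^{-1}+\gamma_\hC^{-1}} .
\]
The condition $\omega<2/\gamma$ below is hypothesis 3 of \cite[Theorem 2]{BDFF}, and \eqref{eq:bound} is the estimate obtained in the proof of that theorem. We write $\xi_+=\max(\xi,0)$.

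\begin{Theorem}\label{thm:tgm}
Assume {\rm(H1)--(H3)} and $0<\omega<2/\gamma$. Then the spectral radius of $E={\rm TGM}(\hA,\cP,\omega)$, taken modulo $\ker\hA$, satisfies
\begin{equation}\label{eq:bound}
\rho(E)\le\max\left\{1-\frac\omega\kappa,\ \ \omega\gamma-1,\ \
\sqrt{\Big(1-\frac{\omega(2-\omega\tilde\gamma)}{\tilde\kappa}\Big)_+}\right\}<1 .
\end{equation}
For fixed symbols, $\alpha$ and $\omega$, the bound is the same for all even $n$ exceeding the degrees of $f_A$ and $f_\hC$. If $\theta_0$ is not a grid point, then $\ker\hA=\{0\}$.
\end{Theorem}

\begin{proof}
Let $\cQ=\diag(Q_A,Q_\hC)$, with the projectors of Lemma~\ref{lem:approx}. Its kernel is $\ran\cP$. Since $\cD$ is scalar on each block, $\cQ$ is also orthogonal in the $\cD$-inner product.

\emph{The kernel.} If $\theta_0$ is not a grid point, then $\cH$ is positive definite, $\cN=\{0\}$ and $\mathcal{A}_c$ is invertible. In general, Lemma~\ref{lem:smooth} and \eqref{eq:sym} show that $\hA$, $\hA^H$ and $\cH$ all have the kernel $\cN$. By Lemma~\ref{lem:approx}, $\cQ\cN=\{0\}$. If $\mathcal{A}_c^Hw=0$, then $\|\cP w\|_\cH=0$, and so $\hA^H\cP w=0$. Thus $\ran(\cP^H\hA)\subseteq\ran\mathcal{A}_c$, which means that the coarse equation is always solved exactly.

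\emph{The eigenvalue equation.} Let $\lambda\ne0$ be an eigenvalue of $E$ modulo $\cN$, so that $Ex-\lambda x\in\cN$ for some $x\notin\cN$. Put
\[
y=(u,v)=x-\cP\mathcal{A}_c^+\cP^H\hA x,\qquad r=\hA y,\qquad \mu=(1-\lambda)/\omega .
\]
Then $Ex=y-\omega\cD^{-1}r$ and $\cQ x=\cQ y$. Also $\cP^Hr=0$, so $\cQ$ fixes $\cD^{-1}r$. Applying $\cQ$ to $Ex-\lambda x$ therefore gives
\begin{equation}\label{eq:eig}
\hA y=\mu\,\cD\cQ y .
\end{equation}
Here $\cQ y\neq0$, since otherwise $r=0$ and $Ex=y\in\cN$, which forces $x\in\cN$. Scale $x$ so that the numbers
\[
m_A=\|Q_Au\|_{D_A}^2,\qquad m_\hC=\|Q_\hC v\|_{D_\hC}^2
\]
have sum $1$.

\emph{Two inner products.} Multiplying \eqref{eq:eig} by $y^H$ and by $y^H\cJ$, and using \eqref{eq:sym}, we find
\begin{equation}\label{eq:two}
\re\mu=\|y\|_\cH^2,\qquad \mu\,(m_A-m_\hC)\in\mathbb{R}.
\end{equation}
Lemma~\ref{lem:approx}, and Lemma~\ref{lem:smooth} combined with \eqref{eq:eig}, now give
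\begin{equation}\label{eq:ineq}
\re\mu\ge\frac{m_A}{\kappa_A}+\frac{m_\hC}{\kappa_\hC},\qquad
\re\mu\ge|\mu|^2\Big(\frac{m_A}{\gamma_A}+\frac{m_\hC}{\gamma_\hC}\Big).
\end{equation}
If $\mu$ is real, then $1/\kappa\le\mu\le\gamma$, that is, $1-\omega\gamma\le\lambda\le1-\omega/\kappa$. If $\mu$ is not real, then $m_A=m_\hC=\frac12$ by \eqref{eq:two}, and \eqref{eq:ineq} reads $\re\mu\ge1/\tilde\kappa$ and $|\mu|^2\le\tilde\gamma\re\mu$. As $\omega\tilde\gamma\le\omega\gamma<2$,
\[
|\lambda|^2=1-2\omega\re\mu+\omega^2|\mu|^2
\le1-\omega(2-\omega\tilde\gamma)\re\mu
\le1-\frac{\omega(2-\omega\tilde\gamma)}{\tilde\kappa}.
\]
This proves \eqref{eq:bound}. The constants depend on $n$ only through $d_A$ and $d_\hC$, which equal $\hat a_0(f_A)$ and $\hat a_0(f_\hC)$ once $n$ exceeds the degrees.
\end{proof}

\begin{Remark}\label{rem:general}
The same argument proves Notay's bound without any circulant structure. Let $A$ and $\hC$ be positive definite, $C\ge0$, and $0<\alpha<2/\lambda_{\max}(D_A^{-1}A)$. Put $T=\alpha D_A^{-1}$, $S=I-TA$ and $G=2T-TAT$. Then
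\[
r_1=Au+S^HB^Hv,\qquad r_2=Bz+Cv,\qquad z=GB^Hv-Su .
\]
From $GA+S^2=I$, $AS=S^HA$ and $SG=GS^H$ we get the analogue of \eqref{eq:rotation},
\[
\|r_1\|_G^2+\|z\|_A^2=\|u\|_A^2+\|B^Hv\|_G^2 .
\]
Redefine
\[
\gamma_A^{-1}=\alpha\big(2-\alpha\lambda_{\max}(D_A^{-1}A)\big),\qquad
\gamma_\hC=\lambda_{\max}\big(D_\hC^{-1}(C+BA^{-1}B^H)\big).
\]
Then $G\ge D_A^{-1}/\gamma_A$. Moreover $\|r_2\|^2_{D_\hC^{-1}}\le\gamma_\hC(\|z\|_A^2+\|v\|_C^2)$, because $\gamma_\hC$ is the squared norm of $D_\hC^{-1/2}[BA^{-1/2},\,C^{1/2}]$. So the inequality of Lemma~\ref{lem:smooth} holds. Taking $\cQ$ to be $\cD$-orthogonal, the proof of Theorem~\ref{thm:tgm} yields \eqref{eq:bound} for $0<\omega<2/\gamma$ and any full-rank prolongations with approximation constants $\kappa_A$ and $\kappa_\hC$.
\end{Remark}

\section{Multigrid analysis}\label{sec:levels}

As in \cite[Section 5]{BDFF}, let $\theta_0=0$, let $n_0$ be a power of two, and put $n_\ell=n_0/2^\ell$. We consider the levels with $n_\ell\ge2$. The prolongation $\cP\{\ell\}$ has the same symbols $p_A,p_\hC$ at every level.

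Starting from $\mathcal{A}\{0\}=\mathcal{A}$, transform $\mathcal{A}\{\ell\}$ by \eqref{eq:hatA} with a parameter $\alpha_\ell$, and set
\[
\mathcal{A}\{\ell+1\}=\cJ\,\cP\{\ell\}^H\hA\{\ell\}\,\cP\{\ell\}.
\]
This matrix is again of the form \eqref{eq:saddle}, with the blocks given in \cite[(30)]{BDFF}. By \eqref{eq:galerkin} they are circulant, with symbols
\begin{equation}\label{eq:coarse}
f_{A\{\ell+1\}}=\psi\big(|p_A|^2f_{A\{\ell\}}\big),\quad
f_{B\{\ell+1\}}=\psi\big(\bar p_\hC\, s_\ell f_{B\{\ell\}}\,p_A\big),\quad
f_{C\{\ell+1\}}=\psi\big(|p_\hC|^2f_{\hC\{\ell\}}\big).
\end{equation}
Here and below, $s_\ell$, $g_\ell$ and $\gamma_\ell$ denote $s$, $g$ and $\gamma$ at level $\ell$.

\begin{Lemma}\label{lem:coarse}
If $(f,p)$ is admissible at $0$ and $F\ge\psi(|p|^2f)$ is a trigonometric polynomial, then $(F,p)$ is admissible at $0$.
\end{Lemma}

\begin{proof}
We have
\[
2F(2\theta)\ge|p(\theta)|^2f(\theta)+|p(\theta+\pi)|^2f(\theta+\pi).
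\]
The right-hand side is positive for $\theta\notin\{0,\pi\}$, so $F$ is positive away from $0$. If $f(0)>0$, then $F(0)>0$ as well and we are done. If $f(0)=0$, admissibility forces $p(\pi)=0$ and hence $p(0)\ne0$. The zero of $f$ has finite order, so $f(\theta)/f(\theta/2)$ is bounded near $0$. Thus, near $0$,
\[
F(\theta)\ge\tfrac12|p(\theta/2)|^2f(\theta/2)\ge\delta f(\theta)
\]
for some $\delta>0$, and the $\limsup$ condition passes from $f$ to $F$.
\end{proof}

\begin{Theorem}\label{thm:levels}
Suppose that {\rm(H1)--(H3)} hold at level $0$ with $\theta_0=0$, and that at each level $\alpha_\ell$ is chosen with $0<\alpha_\ell<2d_{A\{\ell\}}/\|f_{A\{\ell\}}\|_\infty$. Then {\rm(H1)--(H3)} hold at every level. Consequently, for $0<\omega_\ell<2/\gamma_\ell$, the bound \eqref{eq:bound} holds with the constants of level $\ell$, and
\[
\rho\big({\rm TGM}(\hA\{\ell\},\cP\{\ell\},\omega_\ell)\big)<1,
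\]
the spectral radius being taken modulo $\ker\hA\{\ell\}$.
\end{Theorem}

\begin{proof}
Assume (H1)--(H3) at level $\ell$. By \eqref{eq:coarse} and Lemma~\ref{lem:coarse}, the pair $(f_{A\{\ell+1\}},p_A)$ is admissible, and $f_{C\{\ell+1\}}\ge0$. Choose $M$ with $|f_{B\{\ell\}}|^2\le Mf_{A\{\ell\}}$. Since $|\psi(h)|^2\le\psi(|h|^2)$ and $|s_\ell|\le1$,
\[
|f_{B\{\ell+1\}}|^2\le M\|p_\hC\|_\infty^2\,\psi\big(|p_A|^2f_{A\{\ell\}}\big)
=M\|p_\hC\|_\infty^2\,f_{A\{\ell+1\}} .
\]
This is (H1) at level $\ell+1$, and (H2) holds by the choice of $\alpha_{\ell+1}$. Then $g_{\ell+1}>0$, so
\[
f_{\hC\{\ell+1\}}\ge f_{C\{\ell+1\}}=\psi\big(|p_\hC|^2f_{\hC\{\ell\}}\big),
\]
and Lemma~\ref{lem:coarse} gives (H3). Theorem~\ref{thm:tgm} now applies at every level.
\end{proof}

\begin{Remark}
Theorem~\ref{thm:levels} contains \cite[Theorem 3]{BDFF}, where $\alpha_\ell=\|D_{A\{\ell\}}^{-1}A\{\ell\}\|_2^{-1}$. Indeed, the restriction on $\omega_\ell$ imposed there is ours, and it admits a positive value only if $\alpha_\ell$ lies in the interval above. The further assumption $|p_A(\theta)|^2+|p_\hC(\theta+\pi)|^2>0$ made there is not needed. Neither theorem asserts a bound that is uniform in $\ell$.
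\end{Remark}

\begin{Remark}\label{rem:example}
The induction uses (H1)--(H3) because the condition that $f_B$ vanish only at $0$ is not inherited by the coarse levels, contrary to \cite[Lemma 4]{BDFF}. The data
\[
f_A=2-2\cos\theta,\quad f_B=(1-e^{\mathrm{i}\theta})^2,\quad f_C=1,\quad
\alpha_0=\tfrac12,\quad p_A=p_\hC=\sqrt2\,(1+\cos\theta)
\]
satisfy all the hypotheses of that lemma. The function $\bar p_\hC s_0p_A$ equals $1$ at $\pm\pi/2$, while $f_B(\pm\pi/2)=\mp2\mathrm{i}$. Hence $f_{B\{1\}}(\pi)=0$ by \eqref{eq:coarse}. Such a zero does no harm, since on the coarse levels the positivity of $f_\hC$ away from $0$ comes from $f_C$.
\end{Remark}

\section{Conclusions}\label{sec:concl}

Under the hypotheses of \cite{BDFF}, TGM convergence follows from the identity \eqref{eq:rotation}, the distance estimate of Lemma~\ref{lem:approx}, and the two inner products \eqref{eq:two}. The proof retains the quantitative bound and applies to singular matrices modulo their kernel. For a zero at the origin, the assumptions it uses pass directly to the coarse levels. All statements concern an exact coarse solve; we make no claim about the convergence of the V- or W-cycle.

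\end{document}
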